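# A Short Proof of the Explicit Linear Solution for the Discounted Quadratic Dynamic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r(x,y)$ be a quadratic reward with a negative-definite Hessian and a symmetric cross-term matrix, and let $0<\delta<1$. Sutherland, Wolkowicz, and Zeidan showed that, from any initial vector, $\sum\delta^t r(x_t,x_{t+1})$ has a unique maximizer, generated by an explicit rule $x_{t+1}=Sx_t+R$. A short, self-contained proof of their theorem is given, including the degenerate case. Apart from terms which telescope, the reward is the negative of a weighted sum of squares, and these squares vanish exactly when the rule is obeyed.

**Key Words.** Dynamic programming, linear decision rules, completion of squares, simultaneous diagonalization.

## 1. Introduction

Quadratic dynamic programs arise in control theory and economic planning, where their optimal decision rules are known to be linear in the state. For discounted problems with a strictly concave reward and a symmetric cross-term matrix, Sutherland, Wolkowicz, and Zeidan (Ref. 1) found the rule in closed form. Their proof takes ten lemmas. It introduces a weighted sequence space, derives first-order and transversality conditions, and checks that the formulas solve two matrix equations. The only other route known to us is the general linear-quadratic theory (see Ref. 2, or Ref. 3 for rewards with linear terms). There, one proves that value iteration converges, and must then solve a matrix Riccati equation, select the correct solution, and solve for the linear terms. The purpose of this note is to obtain the whole theorem from the expansion of one scalar square, with no first-order condition, value iteration, or Riccati equation.

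The devices used are classical. Completing the square is a standard way to verify optimality (Ref. 4), and adding telescoping terms to a discounted reward is familiar from reward shaping and dissipativity theory (Refs. 5, 6). Our scalar identity is a form of the factorization of the Euler equation (Ref. 7). Symmetric problems were decoupled by diagonalization in Refs. 8 and 9, and the eigenvalue bound in Lemma 4.1 follows the idea of Lemma 4.3 of Ref. 1. The saving comes from discarding the telescoping terms first. This leaves two symmetric matrices instead of three, so they can be diagonalized together, and the value function never has to be solved for.

Section 2 states the problem and the theorem. Section 3 gives a sufficient condition for optimality. Section 4 puts the coefficients in diagonal form. Section 5 completes the square, proves the theorem, and recovers the steady state.

## 2. Problem and Main Result

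Given $x_0\in\mathbb R^n$ and $0<\delta<1$, the problem is to maximize

$$f(\tilde x)=\sum_{t=0}^\infty\delta^t r(x_t,x_{t+1}) \tag{1}$$

over all sequences $\tilde x=\{x_t\}$ which start at $x_0$. The reward is

$$r(x,y)=\tfrac12x'Ax+x'By+\tfrac12y'Cy+D'x+E'y, \tag{2}$$

where the prime denotes transposition. As in Ref. 1, we assume throughout that the real matrices $A,B,C$ are symmetric and that

$$G=\tfrac12\begin{bmatrix}A&B\\B&C\end{bmatrix}$$

is negative definite. The quadratic part of $r$ then dominates the linear part, so there are constants $K$ and $\varepsilon>0$ such that

$$K-r(x,y)\ge\varepsilon\|x\|^2,\qquad\text{for all }x,y. \tag{3}$$

In particular, $r$ is bounded above, and the series (1) always has a value in $[-\infty,\infty)$. Since $\delta A+C$ is negative definite, we may set

$$M=(\delta A+C)^{-1}B,\qquad N=-(\delta A+C)^{-1}(\delta D+E).$$

The result to be proved is Theorem 2.1 of Ref. 1. The superscripts $+$ and $1/2$ stand for the group inverse and the positive square root, which are recalled in Section 4.

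**Theorem 2.1.** Let $A,B,C$ be symmetric, let $G$ be negative definite, and let $0<\delta<1$. Then,

$$S=(1/2\delta)M^+\bigl(-I+(I-4\delta M^2)^{1/2}\bigr), \tag{4}$$

$$R=(I+\delta M(I+S))^{-1}N \tag{5}$$

are well defined. For every $x_0$, the problem has exactly one optimal solution, namely, the sequence generated by

$$x_{t+1}=Sx_t+R,\qquad t=0,1,\ldots. \tag{6}$$

## 3. Sufficient Condition for Optimality

The first lemma is the usual verification argument. It applies to any rule of the form (6), and it involves the growth condition

$$\delta^t\|x_t\|^2\to0,\qquad\text{as }t\to\infty. \tag{7}$$

**Lemma 3.1.** Suppose that, for all $x,y$,

$$r(x,y)=V(x)-\delta V(y)-e(x,y), \tag{8}$$

where $V$ is a polynomial of degree at most two, and $e(x,y)\ge0$, with equality if and only if $y=Sx+R$. If the sequence generated by (6) satisfies (7), then it is the unique optimal solution.

**Proof.** Let $\tilde x$ start at $x_0$. If (7) holds, then $\delta^TV(x_T)\to0$, and summing (8) with the weights $\delta^t$ gives

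$$f(\tilde x)=V(x_0)-\sum_{t=0}^\infty\delta^te(x_t,x_{t+1}).$$

This equals $V(x_0)$ if $\tilde x$ obeys (6), and is smaller otherwise. If (7) fails, then by (3) the nonnegative terms $\delta^t(K-r(x_t,x_{t+1}))$ do not tend to zero. Their sum is therefore infinite, and $f(\tilde x)=-\infty$. □

## 4. Diagonal Form of the Coefficients

Let $Y=P\Lambda P^{-1}$, with $\Lambda$ real and diagonal. The group inverse $Y^+$ is obtained by inverting the nonzero entries of $\Lambda$ (see Ref. 10). If the entries are nonnegative, then $Y^{1/2}$ is obtained by taking their nonnegative square roots. Neither matrix depends on the choice of $P$. These are the constructions used in Ref. 1.

By the spectral theorem, there is a basis which is orthonormal for the positive-definite form $-(\delta A+C)$ and which diagonalizes the symmetric form $B$. Taking it as the columns of $P$, we have

$$P'(\delta A+C)P=-I,\qquad P'BP=-Q,\qquad Q=\operatorname{diag}(q_i). \tag{9}$$

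Put $\nu=P'(\delta D+E)$. Since $(\delta A+C)^{-1}=-PP'$, it follows that

$$M=PQP^{-1},\qquad N=P\nu.$$

The next lemma evaluates $S$ and $R$ in this basis.

**Lemma 4.1.** The numbers $w_i=\tfrac12\bigl(1+(1-4\delta q_i^2)^{1/2}\bigr)$ are real and satisfy

$$w_i>\delta^{1/2}|q_i|,\qquad w_i+\delta q_i^2/w_i=1. \tag{10}$$

Moreover, $S$ and $R$ exist, and $S=P\operatorname{diag}(s_i)P^{-1}$, $R=Pc$, where

$$s_i=-q_i/w_i,\qquad c_i=\nu_i/(w_i+\delta q_i). \tag{11}$$

**Proof.** Fix a column $p$ of $P$, and drop the index $i$. At the vectors $(\pm\delta^{1/2}p,\,p)$, the negative-definite form $2G$ takes the values $-1\mp2\delta^{1/2}q$. Hence, $\delta^{1/2}|q|<\tfrac12$, so the square root in (4) exists and $w>\tfrac12$. As $w^2-w+\delta q^2=0$, this proves (10).

The matrix $S$ multiplies $p$ by $0$ if $q=0$, and by $(w-1)/(\delta q)$ otherwise. By (10), the multiplier is $-q/w$ in both cases. Consequently, $I+\delta M(I+S)$ multiplies $p$ by

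$$1+\delta q-\delta q^2/w=w+\delta q>0.$$

So this matrix is invertible, and $R=Pc$. □

## 5. Optimal Decision Rule

It remains to check the hypotheses of Lemma 3.1. We start with the identity (8).

**Lemma 5.1.** Write $x=Pu$ and $y=Pv$. Then, (8) holds for some polynomial $V$ of degree at most two, with

$$e(x,y)=\tfrac12\sum_{i=1}^n w_i(v_i-s_iu_i-c_i)^2. \tag{12}$$

**Proof.** Write $F_1\sim F_2$ if $F_1(x,y)-F_2(x,y)=h(x)-\delta h(y)$ for some polynomial $h$ of degree at most two. This equivalence relation respects sums and scalar multiples. It allows any such term $h(x)$ to be replaced by $\delta h(y)$. Since $\delta\ne1$, it also allows constants to be dropped. We must show that $-2r\sim2e$.

Replacing the terms of (2) which involve $x$ alone, and using (9), we get

$$-2r\sim-y'(\delta A+C)y-2x'By-2(\delta D+E)'y=\sum_{i=1}^n(v_i^2+2q_iu_iv_i-2\nu_iv_i).$$

Now treat each square in (12) in the same way. With the index dropped, (10) and (11) give

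$$\begin{aligned}
w(v-su-c)^2&=wv^2+(q^2/w)u^2+2quv-2c(wv+qu)+wc^2\\
&\sim(w+\delta q^2/w)v^2+2quv-2c(w+\delta q)v\\
&=v^2+2quv-2\nu v.
\end{aligned}$$

Summing over $i$ yields the same expression as for $-2r$. □

The main theorem now follows.

**Proof of Theorem 2.1.** By Lemma 4.1, $S$ and $R$ exist. Since every $w_i$ is positive, the function (12) is nonnegative and vanishes exactly when $y=Sx+R$. In view of Lemmas 3.1 and 5.1, we need only verify (7) for the sequence generated by (6).

Each coordinate of $P^{-1}x_t$ satisfies a scalar recursion $u_{t+1}=su_t+c$. Let $\theta=\max\{1,|s|\}$. Then, $\delta\theta^2<1$ by (10) and (11), and $|u_t|\le\theta^t(|u_0|+t|c|)$ by induction. Therefore,

$$\delta^tu_t^2\le(\delta\theta^2)^t(|u_0|+t|c|)^2\to0,$$

which is (7). □

The proof is now complete. The same coordinates also give the steady-state results of Ref. 1, where a problem is called degenerate if $H=I+(1+\delta)M$ is singular.

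**Corollary 5.1.** Under the hypotheses of Theorem 2.1, let $H$ be invertible. Then, $x^*=H^{-1}N$ is the unique fixed point of (6). The optimal sequence converges to $x^*$ for every $x_0$ if and only if the spectral radius of $M$ is less than $1/(1+\delta)$.

**Proof.** By (10) and (11),

$$1\pm(1+\delta)q_i=(1\mp s_i)(w_i\pm\delta q_i),\qquad w_i\pm\delta q_i>0. \tag{13}$$

The upper signs show that $s_i\neq1$ and that the coordinates of $P^{-1}x^*$ are $c_i/(1-s_i)$. So $x^*$ is the unique fixed point, and $x_t-x^*=S^t(x_0-x^*)$. This tends to zero for every $x_0$ exactly when all $|s_i|<1$. By (13), this means that $(1+\delta)|q_i|<1$ for all $i$. □

Note that Theorem 2.1 was proved without reference to a steady state, which may not exist. For example, take $n=1$, $\delta=\tfrac12$, and

$$r(x,y)=-3x^2+4xy-\tfrac32y^2+2y.$$

Here, $H=0$ and $S=R=1$. The identity (8) reads

$$r(x,y)=V(x)-\tfrac12V(y)-2(y-x-1)^2,\qquad V(x)=-x^2+4x+4,$$

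and the unique optimal sequence is $x_t=x_0+t$.

## References

1. SUTHERLAND, W. R. S., WOLKOWICZ, H., and ZEIDAN, V., *An Explicit Linear Solution for the Quadratic Dynamic Programming Problem*, Journal of Optimization Theory and Applications, Vol. 58, No. 2, 1988.
2. BERTSEKAS, D. P., *Dynamic Programming and Stochastic Control*, Academic Press, New York, 1976.
3. BARRATT, S., and BOYD, S., *Stochastic Control with Affine Dynamics and Extended Quadratic Costs*, arXiv:1811.00168, 2018.
4. WILLEMS, J. C., *Least Squares Stationary Optimal Control and the Algebraic Riccati Equation*, IEEE Transactions on Automatic Control, Vol. 16, pp. 621-634, 1971.
5. NG, A. Y., HARADA, D., and RUSSELL, S., *Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping*, Proceedings of the 16th International Conference on Machine Learning, pp. 278-287, 1999.
6. ZANON, M., and GROS, S., *A New Dissipativity Condition for Asymptotic Stability of Discounted Economic MPC*, arXiv:2106.09377, 2021.
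7. SARGENT, T. J., *Macroeconomic Theory*, 2nd Edition, Academic Press, 1987.
8. MAGILL, M. J. P., and SCHEINKMAN, J. A., *Stability of Regular Equilibria and the Correspondence Principle for Symmetric Variational Problems*, International Economic Review, Vol. 20, pp. 297-315, 1979.
9. KOLLINTZAS, T., *The Symmetric Linear Rational Expectations Model*, Econometrica, Vol. 53, pp. 963-976, 1985.
10. BEN-ISRAEL, A., and GREVILLE, T. N. E., *Generalized Inverses: Theory and Applications*, Wiley-Interscience, New York, 1974.
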